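# Wavelet Density Estimation Under Latent Independence: When the Curse of Dimensionality Returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao and Zeng (Results Math 76:196, 2021) showed that the $L^p$ risk for a product of smooth marginal densities on $\mathbb R^d$ is governed by the size $D$ of the largest block. We assume only that the joint density is bounded and lies in a Besov ball of $B^s_{r,q}$, and we allow it to be any finite sum of products of $D$-variate functions. This covers latent class models, factorizing Markov random fields and their mixtures. We find the minimax rates, up to logarithmic factors, for all $s,r,q$ and $1\le p<\infty$, both under exponential tails and without tail conditions. One wavelet estimator attains all of them without knowing the structure or any parameter. Under exponential tails, the rate $n^{-s/(2s+D)}$ holds exactly when $p\le(2s+D)/(s+D/r)$, and a new zone begins at this value. Without tail conditions the curse of dimensionality returns, even for independent coordinates when $r>1$; we find the rate for that case too. For $p>1$, a moment of any positive order restores a dimension-free exponent.

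**Mathematics Subject Classification.** 42C40, 62G07, 62G20.

**Keywords.** Wavelets, Density estimation, Latent independence, Minimax rates, Besov spaces.

## 1. Introduction

The $L^p$ theory of smooth densities without further structure is well developed. Donoho et al. [4] treated compact supports by wavelet thresholding. Juditsky and Lambert-Lacroix [8] found slower rates on the whole line, and Goldenshluger and Lepski [5] described the four zones that occur on $\mathbb R^d$. All of their exponents tend to zero as $d$ grows.

Independence is a classical remedy. For densities that factorize over blocks of at most $D$ coordinates, Lepski [9], Rebelles [11] and Cao and Zeng [2] obtained $D$-dimensional rates; the last paper covers all four zones. These results require exact independence, and they impose smoothness on the marginals. Lepski [9, Sect. 3] observed that on $\mathbb R^d$ the second requirement does not follow from smoothness of the joint density.

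More flexible structures have been studied mainly in $L^1$ on a cube, with smoothness at most one. Vandermeulen and Ledent [14] considered mixtures of products of Lipschitz densities. Chhor, Klopp and Tsybakov [3] considered bivariate Hölder densities of low rank, with no smoothness of the factors. Vandermeulen, Tai and Aragam [15] considered positive Lipschitz Markov random fields. In each case the low-dimensional rate is attained up to logarithms. Discrete models of higher order were recently studied in $\ell_1$ and Frobenius norms by Tang et al. [12].

We ask how much such structure gains in $L^p(\mathbb R^d)$ when the smoothness class is held fixed. It turns out that one cannot simply replace $d$ by $D$. A mixture can hide a component in a thin neighbourhood of a $D$-dimensional plane, and this creates a new zone for large $p$. On an unbounded domain, such a neighbourhood can be long enough to carry most of the mass, and then the rate depends on $d$ even for a single product.

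### 1.1. Wavelets and Besov Spaces

Let $\psi^0,\psi^1\in C^m(\mathbb R)$ be a Daubechies scaling function and wavelet, supported in $[-A,A]$ with $A\ge1$. For $\varepsilon\in\{0,1\}^d$ put $\psi^\varepsilon(x)=\prod_l\psi^{\varepsilon_l}(x_l)$. A *layer* is a pair $(j,\varepsilon)$ with $j\ge0$ and $\varepsilon\ne0$, or the pair $(0,0)$. Its mesh is $h=2^{-j}$, and its coefficients are
$$\theta_k(g)=h^{-d}\int g(x)\psi^\varepsilon(x/h-k)\,dx,\qquad \theta_k=\theta_k(f),\qquad k\in\mathbb Z^d .$$
The projection $P_if$ onto the $i$-th scaling space is the sum of the functions $\sum_k\theta_k\psi^\varepsilon(\cdot/h-k)$ over the layer $(0,0)$ and the other layers with $j<i$.

Write $|x|$ for the maximum norm and $F(B)=\int_Bf$. Within a layer we use
$$\operatorname{vol}(E)=h^d\#E,\qquad \|u\|_p^p=h^d\sum_k|u_k|^p,$$
$$B_k(t)=\{x:|x-hk|\le At\},\qquad b_k=h^{-d}F(B_k(h)).$$

Throughout, $0<s<m$, $r,q\in[1,\infty]$, $\rho=1/r$, $1\le p<\infty$, and $n$ is large. The relation $x\lesssim y$ means $x\le Cy$, and $x\preceq y$ means $x\le C(\ln n)^Cy$. Constants may depend on all fixed parameters, but not on $f$, $n$ or the number $K$ introduced below. We write $x\sim y$ if $x\lesssim y\lesssim x$.

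Let $\mathcal B$ be the set of densities with $\|f\|_{B^s_{r,q}(\mathbb R^d)}\le M$ and $\|f\|_\infty\le M$.

**Lemma 1.1** (see [6]). *The projections $P_j$ are uniformly bounded on each $L^t$, $1\le t\le\infty$. Moreover $\|\theta(g)\|_t\lesssim\|g\|_t$ and $\|\sum_ku_k\psi^\varepsilon(\cdot/h-k)\|_t\lesssim\|u\|_t$. For $f\in\mathcal B$,*
$$|\theta_k|\lesssim b_k\lesssim1,\qquad h^d\sum_kb_k\lesssim1,\qquad \|\theta\|_r+\|f-P_jf\|_r\lesssim h^s. \tag{1.1}$$
*If $s>d\rho$, the last bound also holds with $(s-d\rho,\infty)$ in place of $(s,r)$.*

For $1\le D\le d$, let $\mathcal S(D,K)$ be the set of densities satisfying
$$f(x)=\sum_{t=1}^K\ \prod_{I\subset\{1,\dots,d\},\,|I|=D}g_{t,I}(x_I)\quad\text{a.e.} \tag{1.2}$$
The factors are arbitrary real functions. They need not be smooth, bounded or positive. Thus $\mathcal S(D,K)$ contains all mixtures of $K$ densities, each of which factorizes over its own blocks or cliques of size at most $D$. We put $e=d-D$.

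For a partition $\mathcal P$ of $\{1,\dots,d\}$, let $\operatorname{Ind}(\mathcal P)$ consist of the densities $\prod_{I\in\mathcal P}f_I(x_I)$. Let $\operatorname{Mix}(\mathcal P)$ consist of the mixtures of two such densities. The tail classes are
$$\mathcal T_\kappa=\Big\{f:\int|x|^\kappa f\le M\Big\}\quad(0<\kappa<\infty),\qquad \mathcal T_\infty=\Big\{f:\int\exp(|x|/M)f\le M\Big\}.$$

### 1.2. Wavelet Estimators and Selection Rule

For convenience the sample size is $2n$. Let $F_n$ be the empirical measure of one half, and call the other half $X_1,\dots,X_n$. Put
$$L=\ln n,\qquad\delta=L^3/n,\qquad J=\lceil\log_2n\rceil,\qquad Y_k=\frac1{nh^d}\sum_{i=1}^n\psi^\varepsilon(X_i/h-k).$$
Each layer with $j<J$ is estimated in four steps.

*Step 1: groups.* The radius of $k$ is the least $R\in\{1,2,4,\dots,2^J\}$ with $|hk|\le R$, or $\infty$ if there is none. Let $\widehat b_k=h^{-d}F_n(B_k(h))$, and call $k$ *heavy* if $h^d\widehat b_k\ge\delta$. The height of a heavy $k$ is the power of two $b$ with $b\le\widehat b_k<2b$. Its thickness is the largest dyadic $w\in[h,1]$ with
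$$F_n(B_k(3w))\ge w^d\,\widehat b_k/L. \tag{1.3}$$

A *heavy group* consists of the heavy indices with given radius, height and thickness. A *light group* consists of the other indices with a given finite radius, and its height is $b=1\wedge\delta h^{-d}$. The remaining indices are *discarded*, and we set $\widehat\theta_k=0$ for them. There are $\lesssim L^3$ groups, each of volume $\lesssim n^d$. Fix a group $E$ of height $b$.

*Step 2: candidates.* Fix a compactly supported Lipschitz function $\chi$ such that $\sum_{z\in\mathbb Z^d}g(z)\chi(\cdot-z)=g$ for all polynomials $g$ of degree less than $m$. Local Lagrange interpolation provides one. For dyadic $\eta\in[2^{-J},h)$ and $\tau\in[0,1]^d$, define
$$Q_{\eta,\tau}y=\sum_zy_z\,\chi(\cdot/\eta-z-\tau).$$
For a constant $A'$, the vector $(\theta_k(Q_{\eta,\tau}y))_{k\in E}$ depends only on the values of $y$ on
$$Z=\{z\in\mathbb Z^d:|\eta z-hk|\le A'h\text{ for some }k\in E\}.$$
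Consider all these vectors as $\tau$ varies and $y:Z\to[0,n]$ ranges over arrays of the form
$$y_z=\sum_{t\le K}\prod_{|I|=D}c_{t,I}(z_I).$$
Choose a smallest $n^{-d-2}$-net of this set in the maximum norm. Give its elements $u$ the label
$$N(u)=K\sum_{|I|=D}\#Z_I,$$
where $Z_I$ is the projection of $Z$ onto the coordinates in $I$. Let $\mathcal U$ be the disjoint union of these nets over all $\eta$, $D\le d$ and $K\le n$, together with the zero vector, labelled $N(0)=0$.

*Step 3: selection at precision $a$.* For $u,u'\in\mathcal U$, let $S=\{k\in E:|u_k-u'_k|>5a\}$ and $\sigma_k=\operatorname{sign}(u_k-u_k')$. Define
$$T(u,u')=h^d\sum_{k\in S}\big[\sigma_k(u_k-Y_k)-2a\big],\qquad \pi(u)=(1+b/a)\,\delta N(u).$$
Let $\widehat u(a)$ be the first minimizer, in a fixed ordering of $\mathcal U$, of
$$\operatorname{Crit}(u)=\max_{u'\in\mathcal U}\big[T(u,u')-\pi(u')\big]+\pi(u).$$

*Step 4: combining the precisions.* Put $a_l=2^{-l}L\sqrt{b\delta h^{-d}}$, and let $l_*$ be the last $l$ with $a_l\ge n^{-d-1}$. Start from $v^0=Y$ on a heavy group and from $v^0=0$ on a light one. For $1\le l\le l_*$, let $v_k^l$ be the point of $[v^{l-1}_k-21a_l,\,v^{l-1}_k+21a_l]$ nearest to $\widehat u_k(a_l)$. Set $\widehat\theta_k=v_k^{l_*}$ for $k\in E$.

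The estimator is
$$\widehat f_n=\sum_{\text{layers with }j<J}\ \sum_k\widehat\theta_k\,\psi^\varepsilon(\cdot/h-k). \tag{1.4}$$
It uses none of $s,r,q,p,M,D,K,\kappa$.

Step 3 adapts the comparisons of Yatracos [17], in a penalized form similar to [5]. Step 4 is in the spirit of Lepski's method. Grouping cells by pilot estimates of their mass is used in [3]. Randomly shifted interpolation is familiar from randomized approximation [7].

For a known partition $\mathcal P$ we also need a second, simpler estimator. For $I\in\mathcal P$ let $C^I_k=\{x:|x_I-hk_I|\le Ah\}$, and put
$$Y^I_k=\frac1{nh^{|I|}}\sum_i\psi^{\varepsilon_I}(X_{i,I}/h-k_I),\qquad \widehat\mu_k=\min_{I\in\mathcal P}F_n(C^I_k).$$
Set $\widetilde\theta_k=\prod_IY_k^I$ if
$$\widehat\mu_k\ge\delta\quad\text{and}\quad\Big|\prod_IY_k^I\Big|\ge\sqrt{\delta/\widehat\mu_k}\ h^{-d}\prod_IF_n(C_k^I), \tag{1.5}$$
and $\widetilde\theta_k=0$ otherwise. Define $\widetilde f_{n,\mathcal P}$ by (1.4) with $\widetilde\theta$ in place of $\widehat\theta$. As in [8], the threshold follows the local variance.

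### 1.3. Main Results

With $s_\nu=s-\nu/r$ and $\nu_0=d\wedge sr$, define
$$\alpha=\min_{0\le\nu\le D\wedge sr}\frac{s_\nu+\nu/p}{2s_\nu+D},\qquad \beta=\min_{0\le\nu\le\nu_0}\frac{s_\nu+\nu/p}{2s_\nu+\min\{D+\nu,d\}},$$
$$\gamma=\min\Big\{\frac{s(1-1/p)}{s+d-d/r},\ \frac{s_{\nu_0}+\nu_0/p}{s_{\nu_0}+d}\Big\},\qquad p_*=\frac{2s+D}{s+D/r}.$$
Here $\alpha$ is the usual exponent for bounded, compactly supported densities in dimension $D$.

Write $\mathcal R(\widehat f,\mathcal F)=\sup_{f\in\mathcal B\cap\mathcal F}E\|\widehat f-f\|_p^p$, and let $\mathcal R_n(\mathcal F)$ be its infimum over all estimators. In the upper bounds $K\le n$. Whenever a partition $\mathcal P$ appears, its largest block has size $D<d$, so that $\operatorname{Mix}(\mathcal P)\subset\mathcal S(D,2)$. In the lower bounds $M$ is a sufficiently large constant.

**Theorem 1.1** (exponential tails).
$$\mathcal R\big(\widehat f_n,\mathcal S(D,K)\cap\mathcal T_\infty\big)\preceq(K/n)^{p\beta},\qquad \mathcal R_n\big(\operatorname{Mix}(\mathcal P)\cap\mathcal T_\infty\big)\gtrsim n^{-p\beta}.$$
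*The lower bound holds already for densities supported in a fixed cube.*

*Remark 1.1.* Let $D<d$. The ratio defining $\beta$ is monotone on each side of $\nu=e$. Comparing the endpoints gives $\beta=s/(2s+D)$ if and only if $p\le p_*$. For $p>p_*$,
$$\beta=\begin{cases}\dfrac{sr}{p(sr+D)},& sr\le e;\\[2mm] \dfrac{s-e/r+e/p}{2(s-e/r)+d},& sr>e,\ \ p\le r(2s+d)/d;\\[2mm] \dfrac{s_{\nu_0}+\nu_0/p}{2s_{\nu_0}+d},& sr>e,\ \ p>r(2s+d)/d.\end{cases}$$
The last line is the unstructured exponent of [5]. The first two form the new zone. For Hölder densities, in particular,
$$\beta=\min\Big\{\frac s{2s+D},\ \frac{s+(d-D)/p}{2s+d}\Big\}.$$
So a single hidden binary variable changes the rate as soon as $p>2+D/s$.

The exponent nevertheless stays bounded below as $d$ grows. Indeed, $2s_\nu+D+\nu=s_\nu(2s+D)/s+\nu(s+D/r)/s$, whence
$$\beta\ge\min\Big\{\frac s{2s+D},\ \frac s{p(s+D/r)}\Big\}. \tag{1.6}$$

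*Remark 1.2.* For $s\le1$, a density that is $s$-Hölder on the unit cube and zero outside lies in $B^s_{1,\infty}(\mathbb R^d)$. Hence the case $p=r=1$ contains the low-dimensional $L^1$ rates of [3, 14, 15] on that cube, up to logarithms.

**Theorem 1.2** (no tail condition).
$$\mathcal R\big(\widehat f_n,\mathcal S(D,K)\big)\preceq(K/n)^{p(\beta\wedge\gamma)},\qquad \mathcal R_n\big(\operatorname{Mix}(\mathcal P)\big)\gtrsim n^{-p(\beta\wedge\gamma)}.$$

*Remark 1.3.* For $D=d$, the number $\beta\wedge\gamma$ is the exponent of [5] and of [2, Theorem 1.1]. The number $\gamma$ does not involve $D$, and it tends to zero as $d\to\infty$. In the whole tail zone $p\le(2s+d)/(s+d/r)$, the structure does not improve the exponent at all.

**Theorem 1.3** (a finite moment). *For $0<\kappa<\infty$ let*
$$\beta_\kappa=\min\Big\{\frac{s(1-1/p)}{s+D-D/r},\ \frac1{p\,(1+D/(sr)+D/\kappa)}\Big\},$$
*which does not depend on $d$. Then*
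$$\mathcal R\big(\widehat f_n,\mathcal S(D,K)\cap\mathcal T_\kappa\big)\preceq(K/n)^{p\beta_\kappa}.$$
*If $p\ge p_*$ and $d\ge D+sr(1+D/\kappa)$, then also $\mathcal R_n(\operatorname{Mix}(\mathcal P)\cap\mathcal T_\kappa)\gtrsim n^{-p\beta_\kappa}$.*

The last theorem concerns the independence hypothesis itself.

**Theorem 1.4** (exact independence). *We have*
$$\mathcal R\big(\widetilde f_{n,\mathcal P},\operatorname{Ind}(\mathcal P)\big)\preceq n^{-p(\alpha\wedge\gamma)}.$$
*If $r>1$, then $\mathcal R_n(\operatorname{Ind}(\mathcal P))\gtrsim n^{-p(\alpha\wedge\gamma)}$.*

*Remark 1.4.* Take $s=1$, $r=\infty$ and $d\ge2$ independent coordinates. The minimax exponent is then $(1-1/p)/(d+1)$. If every marginal is assumed to lie in a Besov ball, [2, Theorem 1.2] gives $\min\{(1-1/p)/2,\,1/3\}$. The assumption on the marginals is therefore essential to that result.

*Remark 1.5.* We do not determine the optimal powers of $\ln n$, and our powers and constants may depend on $d$. Theorem 1.3 is claimed to be sharp only in the stated range. The estimator $\widehat f_n$ involves an exhaustive finite search and is not claimed to be computationally efficient.

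## 2. Oracle Inequality

This section uses only the boundedness of $f$. We need three classical results.

**Bernstein's inequality.** If $|g|\le C$, then with probability at least $1-2\exp(-x)$,
$$\Big|\frac1n\sum_ig(X_i)-Eg(X_1)\Big|\lesssim\sqrt{Eg^2(X_1)\,x/n}+x/n.$$

**Relative deviations** ([1, Theorem 5.1], applied to boxes). With probability at least $1-8(2n+1)^{2d}\exp(-nt^2/4)$, all axis-parallel boxes $B$, bounded or not, satisfy
$$|F(B)-F_n(B)|\le t\sqrt{F(B)\vee F_n(B)}.$$

**Sign patterns** ([16], [10]). A family of $N'\ge N$ real polynomials of degree at most $\Delta$ in $N$ variables has at most $(C\Delta N'/N)^N$ sign patterns in $\{-1,0,1\}^{N'}$.

**Lemma 2.1.** *A net with label $N$ in Step 2 has at most $\exp(CNL)$ elements.*

*Proof.* The map $(\tau,y)\mapsto(\theta_k(Q_{\eta,\tau}y))_{k\in E}$ is $Cn$-Lipschitz in the maximum norms. It therefore suffices to count the cells of a grid of mesh $n^{-d-4}$ that contain an admissible pair $(\tau,y)$.

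There are at most $n^C$ cells for $\tau$. The cell of $y$ is determined by the signs of $y_z-in^{-d-4}$, for $z\in Z$ and $0\le i\le n^{d+5}$. These are at most $n^C$ polynomials of degree at most $2^d$ in the $N$ variables $c_{t,I}(z_I)$. The bound on sign patterns finishes the proof. □

**Lemma 2.2.** *There is an event $\Omega$ of probability at least $1-\exp(-cL^2)$ on which the following hold for all layers with $j<J$ and all groups $E$.*

(a) *Every box satisfies $F(B)\le2F_n(B)+\delta/(2L)$ and $F_n(B)\le2F(B)+\delta/(2L)$. Consequently $b_k\lesssim b\lesssim1$ on $E$, and $b_k\sim b$ if $E$ is heavy.*

(b) *$|v_k^0-\theta_k|\le a_0$ on $E$.*

(c) *For all $a=a_l$ and $u,u'\in\mathcal U$,*
$$h^d\sum_{k\in S}\sigma_k(\theta_k-Y_k)\le a\operatorname{vol}(S)+\pi(u)+\pi(u').$$

*Proof.* The relative deviation bound with $t^2=L^2/(2n)$ gives (a). Condition on a first half of the sample for which (a) holds. The groups and the candidates are then fixed.

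On a light group, $|\theta_k|\lesssim b$ and $a_0\ge Lb$, which gives (b). There are $\lesssim n$ heavy indices in each layer, and they satisfy $bh^d\ge\delta/2$. For these, Bernstein's inequality with $x=L^2$ gives $|Y_k-\theta_k|\lesssim\sqrt{b\delta h^{-d}}$, and (b) follows.

For (c), take $g=\sum_{k\in S}\sigma_k\psi^\varepsilon(\cdot/h-k)$. The supports have bounded overlap, so $|g|\lesssim1$ and $Eg^2(X_1)\lesssim b\operatorname{vol}(S)$. With $x=(N(u)+N(u'))L^2$, the deviation is at most
$$C\sqrt{b\operatorname{vol}(S)x/n}+Cx/n\le a\operatorname{vol}(S)+C'(1+b/a)x/n.$$
This implies (c) once $L\ge C'$. If both labels vanish, $S$ is empty. By Lemma 2.1,
$$\sum_{u:\,N(u)\ge1}\exp(-N(u)L^2)\le Jdn\exp(CL-L^2).$$
A union bound over pairs, precisions, groups and layers completes the proof. □

The oracle inequality controls the volume on which the error exceeds a given level. This is what allows one estimator to serve all $p$ and $r$. Define
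$$V(a)=\operatorname{vol}\{k\in E:|\widehat u_k(a)-\theta_k|>7a\},\qquad \Lambda(u)=h^d\sum_{k\in E}(|u_k-\theta_k|-a)_+ .$$

**Theorem 2.1.** *On $\Omega$, every group and every $a=a_l$, $1\le l\le l_*$, satisfy*
$$aV(a)\le\min_{u\in\mathcal U}\{3\Lambda(u)+4\pi(u)\}. \tag{2.1}$$
*Moreover,*
$$h^d\sum_{k\in E}|\widehat\theta_k-\theta_k|^p\lesssim\sum_{l=1}^{l_*}a_l^pV(a_l)+n^{-p}. \tag{2.2}$$

*Proof.* Lemma 2.2(c) gives $T(u,u')\le\Lambda(u)+\pi(u)+\pi(u')$. Hence $\operatorname{Crit}(u)\le\Lambda(u)+2\pi(u)$. For the set $S$ of the pair $(u,\widehat u)$,
$$a\operatorname{vol}(S)\le T(u,\widehat u)+T(\widehat u,u)\le\operatorname{Crit}(u)+\operatorname{Crit}(\widehat u)\le2\Lambda(u)+4\pi(u).$$
If $k\notin S$ and $|\widehat u_k-\theta_k|>7a$, then $|u_k-\theta_k|>2a$. These indices have volume at most $\Lambda(u)/a$. This proves (2.1).

Fix $k$, and let $l\ge1$ be the first index with $|\widehat u_k(a_l)-\theta_k|>7a_l$. By Lemma 2.2(b) and induction, $v_k^i=\widehat u_k(a_i)$ for $1\le i<l$. Therefore
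$$|\widehat\theta_k-\theta_k|\le7a_{l-1}+21\sum_{i\ge l}a_i\le56a_l.$$
If there is no such index, the error is at most $14n^{-d-1}$. Summing over $k$ and using $\operatorname{vol}(E)\lesssim n^d$ gives (2.2). □

## 3. Three Propositions

The number of parameters needed on a group is measured by its *shadow*
$$\operatorname{sh}(E)=h^D\sum_{|I|=D}\#E_I .$$

**Proposition 3.1.** *Let $f\in\mathcal B\cap\mathcal S(D,K)$. On $\Omega$, let $E$ be a group, let $a=a_l$, and suppose $V=V(a)>0$. Then*
$$a\lesssim b,\qquad aV\lesssim h^d\sum_{k\in E}b_k\lesssim1, \tag{3.1}$$
*and there is $\eta\in(0,h]$ such that*
$$\eta^d\le V,\quad aV^\rho\lesssim\eta^s,\quad a^2\eta^d\preceq\frac bn,\quad a^2\eta^DV\preceq\frac{Kb}n\max\{\operatorname{sh}(E),aV\}. \tag{3.2}$$

*Proof.* Taking $u=0$ in (2.1) gives (3.1). We shall use the implication
$$aV\le6h^d\sum_k(|v_k|-a/2)_+\quad\Longrightarrow\quad aV^\rho\le6\|v\|_r. \tag{3.3}$$
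It is clear for $r=\infty$. For finite $r$ it follows from $(t-a/2)_+\le(a/2)(2t/a)^r$. With $v=\theta$ it gives $aV^\rho\lesssim h^s$.

*Step 1: approximation.* Let $\eta=2^{-i}\in[2^{-J},h)$. Write $Qg$ for $Q_{\eta,\tau}$ applied to the samples $g(\eta(z+\tau))$. We have
$$\|Qg\|_r^r\lesssim\eta^d\sum_z|g(\eta(z+\tau))|^r,$$
and the right side has mean $\|g\|_r^r$ over $\tau$. Hence $\|Q(f-P_if)\|_r\lesssim\eta^s$ on a set of $\tau$ of positive measure. For $r=\infty$ this holds for almost every $\tau$.

Let $g$ be the part of $P_if$ belonging to a layer of mesh $\ell\ge\eta$. Polynomial reproduction, Taylor's formula and (1.1) give $\|g-Qg\|_r\lesssim(\eta/\ell)^m\ell^s$. Since $m>s$, summing over the layers yields $\|f-Qf\|_r\lesssim\eta^s$ on the same set of $\tau$.

For almost every $\tau$, all samples of $f$ obey (1.2) and lie in $[0,M]\subset[0,n]$. Fix a $\tau$ with both properties, and put $v=\theta(f-Qf)$. The net then contains a vector $u$ with
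$$|u_k-\theta_k|\le|v_k|+a/2,\qquad\|v\|_r\lesssim\eta^s,\qquad N(u)\lesssim K\operatorname{sh}(E)\eta^{-D}.$$

*Step 2: choice of $\eta$.* Insert this $u$ in (2.1), and use (3.3) and $a\lesssim b$. For a sufficiently large constant $C_0$, every dyadic $\eta\in[2^{-J},h)$ satisfies
$$aV^\rho\le C_0\eta^s\qquad\text{or}\qquad a^2\eta^DV\preceq Kb\operatorname{sh}(E)/n.$$
The first alternative also holds at $\eta=h$. Let $\eta$ be the least dyadic number in $[2^{-J},h]$ for which it holds.

If $\eta>2^{-J}$, the second alternative at $\eta/2$ gives the last bound in (3.2). If $\eta=2^{-J}$, that bound follows from $\eta^D\le1/n$ and $a\lesssim b$. Finally, $\eta^d\le h^d\le V$, and $a\le a_0$ gives $a^2h^d\preceq b/n$. □

The next lemma says that a smooth density cannot be thin on a large set. For a nonempty $H\subset\{1,\dots,d\}$ and dyadic $w\in[h,1]$, let $B_k^H(w)$ be the box centred at $hk$ with half-side $3Aw$ in the directions of $H$ and $Ah$ in the others.

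**Lemma 3.1.** *There is $c_0>0$ with the following property. Let $f\in\mathcal B$ and $b>0$, and suppose that every $k$ in a nonempty set $E$ satisfies*
$$b_k\ge b,\qquad F(B^H_k(w))\le c_0b_kw^{|H|}h^{d-|H|}.$$
*Then $b\operatorname{vol}(E)^\rho\lesssim w^s$. If $s>d\rho$, then also $b\lesssim w^{s-d\rho}$.*

*Proof.* Let $w=2^{-i}$, and let $P^H$ be the projection of level $i$ acting only on the variables in $H$. Since $f-P^Hf=(\mathrm{Id}-P^H)(f-P_if)$, we have $\|f-P^Hf\|_r\lesssim w^s$.

The kernel of $P^H$ is $\lesssim w^{-|H|}$ in modulus and vanishes at distances above $2Aw$. So, for small $c_0$,
$$\int_{B_k(h)}|P^Hf|\le C(h/w)^{|H|}F(B_k^H(w))\le b_kh^d/2.$$
Thus $\int_{B_k(h)}|f-P^Hf|\ge bh^d/2$ for $k\in E$. Hölder's inequality and bounded overlap give the first claim. The same argument with $(s-d\rho,\infty)$ gives the second. □

**Proposition 3.2.** *Let $f\in\mathcal B$. On $\Omega$, for each heavy group $E$ there are $\ell\in(0,1]$ and $W$ such that*
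$$\ell^d\vee\operatorname{vol}(E)\le W,\qquad bW\preceq1,\qquad bW^\rho\preceq\ell^s,\qquad\operatorname{sh}(E)\preceq W\ell^{-e}.$$

*Proof.* Let $w=2^{-i}$ be the thickness of $E$. By (1.1), $b\operatorname{vol}(E)\lesssim1$. We claim that
$$b\operatorname{vol}(E)^\rho\lesssim w^s. \tag{3.4}$$
For $w=1$ this follows from $b\lesssim1$. For $w<1$, condition (1.3) fails at $2w$. Lemma 2.2(a) then gives $F(B_k(6w))\lesssim b_kw^d/L$. So Lemma 3.1 applies at scale $2w$ with $H=\{1,\dots,d\}$.

At scale $w$, (1.3) and Lemma 2.2(a) give $F(B_k(3w))\gtrsim bw^d/L$. Write $f$ as the sum of $f-P_if$ and the layers of $P_if$. There are $\lesssim L$ terms. Hence, for each $k\in E$, one of them has mean modulus $\gtrsim b/L^2$ on $B_k(3w)$.

- If this term is a layer of mesh $\ell\ge w$, then $hk$ lies within $C\ell$ of a point $\ell k'$ whose coefficient in that layer has modulus $\gtrsim b/L^2$.
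- If it is $f-P_if$, put $\ell=w$. Then $hk$ lies within $\ell$ of a point $\ell k'$ such that $|f-P_if|$ has mean $\gtrsim b/L^2$ on the cube of half-side $4A\ell$ centred there.

For each term that occurs, let $N'\ge1$ be the number of such lattice points, and put $W'=N'\ell^d$. The $L^1$ and $L^r$ bounds of Lemma 1.1 give $bW'\preceq1$ and $b(W')^\rho\preceq\ell^s$.

The indices near one of these points contribute $\lesssim\ell^D$ to the shadow. Therefore $\operatorname{sh}(E)\lesssim\sum W'\ell^{-e}$, where the sum is over the terms. Choose the largest summand and put $W=W'\vee\operatorname{vol}(E)$. Since $w\le\ell$, (3.4) finishes the proof. □

The last proposition turns these constraints into rates.

**Proposition 3.3.** *Let all variables below be positive, with $a\le1$ and $aV^\rho\le\eta^s$.*

(i) *If $\eta^d\le V\le1/a$, then $a^pV\le(a\eta^d)^{p\gamma}$.*

(ii) *If $\eta^d\le V\le1$, then $a^pV\le(a^2\eta^D\max\{\eta^e,V\})^{p\beta}$.*

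(iii) *If $\eta^D\le V\le1$, then $a^pV\le(a^2\eta^D)^{p\alpha}$.*

*Suppose in addition that $a\le b\le1$ and $V\vee\ell^d\le W\le1/b$.*

(iv) *If $\eta^d\le V$ and $bW^\rho\le\ell^s$, then*
$$a^pV\le\big(a^2b^{-1}\eta^D\max\{\eta^e,\ell^eV/W\}\big)^{p(\beta\wedge\gamma)}.$$

(v) *If $(\eta/\ell)^D\le V/W$ and $bW^\rho=\ell^s$, then $a^pV\le(a^2b^{-1}\eta^D\ell^e)^{p(\alpha\wedge\gamma)}$.*

*Each statement remains true when $\le$ is replaced by $\preceq$ throughout.*

*Proof.* By decreasing $\eta$ we may assume $aV^\rho=\eta^s$.

(i) Put $z=a\eta^d$ and $\mu=aV$. Then $a^{s+d-d\rho}=z^s\mu^{-d\rho}$. The hypotheses give $z\le1$ and $z^{\nu_0/d}\le\mu\le1$. For fixed $z$, the quantity $a^pV=a^{p-1}\mu$ is a multiple of a power of $\mu$, so it is largest at an endpoint. The two endpoint values are $z^{pt}$, where $t$ runs over the two numbers in the definition of $\gamma$.

(ii), (iii) If $\eta=1$, then $a=V=1$. Otherwise write $V=\eta^\nu$, so that $a=\eta^{s_\nu}$. The hypotheses put $\nu$ in the range defining $\beta$, respectively $\alpha$, and the claims follow.

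(iv) Decrease $\ell$ until $bW^\rho=\ell^s$. Then $\eta\le\ell$. If $V/W<(\eta/\ell)^d$, decrease $W$, keeping $\ell^s=bW^\rho$, until $V/W=(\eta/\ell)^d$. This happens at some $W\ge V$. The hypotheses still hold, because now $\ell^d/W=\eta^d/V\le1$. The maximum in the conclusion now equals $\eta^e$, so it has not increased.

We may therefore apply (i) to $(b,W,\ell)$ and (ii) to $(a/b,V/W,\eta/\ell)$:
$$a^pV=b^pW\cdot\Big(\frac ab\Big)^p\frac VW\le(b\ell^d)^{p\gamma}\Big[\frac{a^2}{b^2}\frac{\eta^D}{\ell^D}\max\Big\{\frac{\eta^e}{\ell^e},\frac VW\Big\}\Big]^{p\beta}.$$
Both bases are at most one, and their product is the base in (iv).

(v) Use the same factorization, with (iii) in place of (ii).

For the last assertion, introduce a variable $t$ and add the hypothesis that the base in the conclusion is at most $t$. After taking logarithms, each statement says that finitely many homogeneous linear inequalities imply another one. By Farkas' lemma, the latter is a nonnegative combination of the former. So if the hypotheses hold up to a factor $\lambda\ge1$, the conclusion holds up to a factor $\lambda^C$. □

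## 4. Proofs

We begin with two reductions common to all the upper bounds.

First, both estimators always have $L^p$ norm at most $n^C$. Events of probability $\exp(-cL^2)$ may therefore be ignored.

Second, the bias $g=f-P_Jf$ is small enough. It satisfies $\|g\|_1+\|g\|_\infty\lesssim1$ and $\|g\|_r\lesssim n^{-s}$. If $s>d\rho$, it also satisfies $\|g\|_\infty\lesssim n^{-(s-d\rho)}$. Interpolation gives
$$\|g\|_p\lesssim n^{-(s_{\nu_0}+\nu_0/p)}\quad(p\ge r),\qquad \|g\|_p\lesssim n^{-s(1-1/p)/(1-\rho)}\quad(p<r).$$
The first exponent is at least $\beta$ and $\gamma$. It is also at least $\beta_\kappa$: the number $s/(2s+D)$ lies between $s(1-1/p)/(s+D-D\rho)$ and $s/(p(s+D\rho))$, so (1.6) gives $\beta_\kappa\le\beta$. The second exponent is at least $\gamma$ and $\beta_\kappa$.

There remains the case $p<r$ of Theorem 1.1. Hölder's inequality on $\{|x|\le L^2\}$ and the tail condition give
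$$\|g\|_p^p\preceq n^{-sp}+F(|x|>L^2-2A)\lesssim n^{-p\beta}.$$

There are $\lesssim L$ layers, so it suffices to bound the error of the coefficients in one layer. For $\widehat f_n$, Theorem 2.1 reduces this further. We must bound the contribution of the discarded indices, and $a^pV$ for each group and each $a=a_l$ with $V=V(a)>0$. We take $\eta$ from Proposition 3.1.

### 4.1. Upper Bound in Theorem 1.1

By (1.1) and (3.1), the discarded indices and the groups of radius $R>L^2$ contribute
$$\preceq F(|x|\ge L^2/2-A)\lesssim n^{-p}.$$
For the other groups, $V\preceq1$ and $\operatorname{sh}(E)\preceq1$. Then (3.2) gives $a^2\eta^D\max\{\eta^e,V\}\preceq K/n$. Proposition 3.3(ii) yields $a^pV\preceq(K/n)^{p\beta}$. □

### 4.2. Upper Bound in Theorem 1.2

For a heavy group, take $\ell$ and $W$ from Proposition 3.2. Then $V\le W$ and $\max\{\operatorname{sh}(E),aV\}\preceq W\ell^{-e}$. By (3.2),
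$$a^2b^{-1}\eta^D\max\{\eta^e,\ell^eV/W\}\preceq K/n.$$
Proposition 3.3(iv) gives the required bound.

For a light group, $a\eta^d\lesssim bh^d\le\delta$. Proposition 3.3(i) gives $a^pV\preceq n^{-p\gamma}$.

A discarded index has $|\theta_k|\lesssim1\wedge\delta h^{-d}$. For dyadic $a\ge1/n$, let $V$ be the volume of the discarded indices with $|\theta_k|>a$. If $V>0$, then (1.1) and Proposition 3.3(i), with $\eta=h$, again give $a^pV\preceq n^{-p\gamma}$. Coefficients of modulus at most $2/n$ contribute $\lesssim n^{1-p}\|\theta\|_1\lesssim n^{-p\gamma}$. □

### 4.3. Upper Bound in Theorem 1.3

The discarded indices and the groups of infinite radius contribute
$$\preceq F(|x|\ge n-A)\lesssim n^{-\kappa}\le n^{-p\beta_\kappa}.$$

For a group of finite radius $R$, (3.1) and Markov's inequality give $\mu:=aV\lesssim R^{-\kappa}$. Hence $\max\{\operatorname{sh}(E),aV\}\lesssim R^D\lesssim\mu^{-D/\kappa}$. Also $\eta^s\gtrsim a^{1-\rho}\mu^\rho$. The last bound in (3.2) therefore gives
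$$a^{1+D(1-\rho)/s}\,\mu^{1+D\rho/s+D/\kappa}\preceq K/n.$$
Since $a,\mu\lesssim1$, the definition of $\beta_\kappa$ yields $a^pV=a^{p-1}\mu\preceq(K/n)^{p\beta_\kappa}$. □

### 4.4. Upper Bound in Theorem 1.4

*Step 1: a bound for each coefficient.* Put $\theta^I_k=EY_k^I$, $b^I_k=h^{-|I|}F(C_k^I)$ and $\mu_k=\min_IF(C_k^I)$. By independence,
$$\theta_k=\prod_I\theta_k^I,\qquad b_k=\prod_Ib_k^I,\qquad|\theta_k^I|\lesssim b_k^I.$$
Condition on Lemma 2.2(a). Each layer has $\lesssim n$ distinct cylinders with $F_n(C_k^I)\ge\delta$, and for these $F(C_k^I)\sim F_n(C_k^I)$. Apply Bernstein's inequality with $x=L^2$ to each of them. Outside an event of probability $\exp(-cL^2)$, we obtain
$$\Big|\prod_IY_k^I-\theta_k\Big|\lesssim L^{-1/2}\,b_k\sqrt{\delta/\mu_k}\qquad\text{whenever }\widehat\mu_k\ge\delta.$$
This is at most half the threshold in (1.5). If instead $\widehat\mu_k<\delta$, then $\mu_k\lesssim\delta$ and $\widetilde\theta_k=0$. In all cases,
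$$|\widetilde\theta_k-\theta_k|\le|\theta_k|,\qquad \mu_k|\widetilde\theta_k-\theta_k|^2\lesssim b_k^2\delta. \tag{4.1}$$

*Step 2: classes of indices.* Errors below $1/n$ contribute $\lesssim n^{1-p}\le n^{-p\gamma}$. For any other $k$, choose a block $I$ attaining $\mu_k$, and let $H$ be its complement. Let $w$ be the least dyadic number in $[h,1]$ with
$$\mu_k\le c_0b_kw^{|H|}h^{|I|},$$
and put $w=1$ if there is none. Minimality, together with $\mu_k\ge b_kh^d$, gives $\mu_k\gtrsim b_kw^{|H|}h^{|I|}\ge b_kw^eh^D$.

Split these indices into $\preceq1$ classes according to $I$, $w$, the dyadic size $a$ of the error and the dyadic size $b$ of $b_k$. A nonempty class of volume $V$ satisfies
$$a\lesssim b\lesssim1,\quad h^d\le V\lesssim1/b,\quad aV^\rho\lesssim h^s,\quad bV^\rho\lesssim w^s,\quad a^2h^Dw^e\preceq b/n. \tag{4.2}$$
For $w<1$, the fourth relation follows from Lemma 3.1, since $B_k^H(w)\subset C_k^I$. For $w=1$, it follows from the first two. The others follow from (1.1) and (4.1). It remains to show that $a^pV\preceq n^{-p(\alpha\wedge\gamma)}$.

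*Step 3: the main case.* Put $\ell=(bV^\rho)^{1/s}\lesssim w$. If $s\le d\rho$, then $\ell^d\lesssim(1\wedge V)^{d\rho/s}\le V$. If $s>d\rho$, put $v=b^{1/(s-d\rho)}$; then $\ell^d\le V$ whenever $V\ge v^d$.

In both situations, apply Proposition 3.3(v) with $W=V$ and $\eta=(aV^\rho)^{1/s}\lesssim h\wedge\ell$. By (4.2), this gives the required bound.

*Step 4: the case $s>d\rho$ and $V<v^d$.* Here $h<v\lesssim1$. The second claim of Lemma 3.1 gives $v\lesssim w$ when $w<1$, and this is also true when $w=1$. We claim that
$$a(h^Dv^e)^\rho\lesssim h^s. \tag{4.3}$$
Given (4.3), apply Proposition 3.3(v) with $\ell=v$, $W=v^d$, $\eta=h$, and with $V\vee h^Dv^e$ in place of $V$. This gives the required bound.

To prove (4.3), fix a small constant $c_1$. If $h\ge c_1v$, then $h^Dv^e\lesssim V$, and (4.2) suffices.

Otherwise $h<1$, so some block $I'$ has $\varepsilon_{I'}\ne0$. Let $H'$ be its complement and $f_{H'}$ the corresponding marginal density. Take $k$ in the class and a dyadic $w'\in[c_1v,2c_1v)$. For small $c_1$, the second conclusion of Lemma 3.1 fails at $w'$. Therefore
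$$F(B_k^{H'}(w'))>c_0b_k(w')^{|H'|}h^{|I'|}.$$
By independence, $f_{H'}$ has mean $\gtrsim b_k/b_k^{I'}$ on a cube of side $\sim v$. Hence
$$\|f_{H'}\|_r\gtrsim(b_k/b_k^{I'})\,v^{|H'|\rho}.$$
On the other hand, $\varepsilon_{I'}\ne0$ implies
$$\theta_k^{I'}f_{H'}(x_{H'})=h^{-|I'|}\int(f-P_jf)(x)\,\psi^{\varepsilon_{I'}}(x_{I'}/h-k_{I'})\,dx_{I'}.$$
Hölder's inequality gives $|\theta_k^{I'}|\,\|f_{H'}\|_r\lesssim h^{s-|I'|\rho}$. Since $a\lesssim|\theta_k|\lesssim|\theta_k^{I'}|\,b_k/b_k^{I'}$, we obtain $a(h^{|I'|}v^{|H'|})^\rho\lesssim h^s$. This implies (4.3), because $|I'|\le D$ and $h<v$. □

### 4.5. Lower Bounds in Theorems 1.1–1.4

All the lower bounds come from one construction. Fix $I\in\mathcal P$ with $|I|=D$, and let $H$ be its complement. Choose a smooth density on $\mathbb R$, supported in $[0,1]$ and symmetric about $1/2$. Let $\Theta_0$ denote its tensor power in any dimension. Then $\Theta_1(y)=(y_1+1/2)\Theta_0(y)$ is also a density.

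Given $0<h\le w\le1$ and an integer $N\ge1$, choose a set $\mathcal K$ of $N$ points in $\{0,\dots,\lceil N^{1/D}\rceil-1\}^D$. Put $V=Nh^Dw^e$. For $\omega\in\{0,1\}^{\mathcal K}$, a small constant $c$ and a density $f_0$, define
$$G_\omega(x)=ca\,\Theta_0(x_H/w)\sum_{k\in\mathcal K}\Theta_{\omega_k}(x_I/h-k),\qquad f_\omega=G_\omega+(1-caV)f_0.$$
The function $G_\omega/(caV)$ belongs to $\operatorname{Ind}(\mathcal P)$. Our parameters will always satisfy
$$a\le1,\qquad aV\le1,\qquad aV^\rho\le h^s.$$
The interpolation inequality $\|g\|_{B^s_{r,q}}\lesssim\|g\|_r^{1-s/m}\|g\|_{W^m_r}^{s/m}$ then gives $\|G_\omega\|_{B^s_{r,q}}+\|G_\omega\|_\infty\lesssim c$.

Changing one $\omega_k$ alters $f_\omega$ on one of $N$ boxes with disjoint interiors. The $p$-th power of the $L^p$ norm of the change is $\sim a^ph^Dw^e$. The $\chi^2$ divergence between the two densities is $\lesssim ah^Dw^e$. If $f_0\gtrsim G_\omega/a$, it is also $\lesssim a^2h^Dw^e$. Whenever this divergence is $\lesssim1/n$, Assouad's lemma [13, Sect. 2.7] gives
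$$\inf_{\widehat f}\max_\omega E\|\widehat f-f_\omega\|_p^p\gtrsim a^pV. \tag{4.4}$$

In the first four cases take $a=h^{s_\nu}$ and $N=\lfloor h^{\nu-D}w^{-e}\rfloor$, with the parameters in the table. Then $N\ge1$, $V\sim h^\nu$ and $a^pV\sim h^{ps_\nu+\nu}$.

| Case | $\nu$ | $w^e$ | Equation defining $h$ |
|---|---|---|---|
| 1 | minimizer in $\beta$ | $h^{\nu\wedge e}$ | $na^2h^Dw^e=1$ |
| 2 | minimizer in $\alpha$ | $1$ | $na^2h^D=1$ |
| 3 | $sr$ | $h^{sr(1+D/\kappa)}$ | $nah^Dw^e=1$ |
| 4 | $\nu_0$ | $h^e$ | $nah^d=1$ |

In Case 5 take
$$a=n^{-s/(s+d-d\rho)},\qquad h=w=(na)^{-1/d},\qquad N=n.$$
Then $aV=1$, $aV^\rho=h^s$ and $a^pV=a^{p-1}$.

For Theorems 1.1–1.3, let $f_0$ be a fixed product of smooth, compactly supported univariate densities that are positive on $[0,2]$. Then $f_\omega\in\mathcal B\cap\operatorname{Mix}(\mathcal P)$ for large $M$.

*Theorem 1.1.* In Case 1 we have $N\le h^{-D}$, so $G_\omega$ is supported in $[0,2]^d$. Thus $f_0\gtrsim G_\omega/a$ and $f_\omega\in\mathcal T_\infty$. Inequality (4.4) gives $n^{-p\beta}$.

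*Theorem 1.2.* Cases 4 and 5 give the two exponents in the definition of $\gamma$. Together with Case 1, they give $n^{-p(\beta\wedge\gamma)}$.

*Theorem 1.3.* In Case 3, the condition on $d$ ensures $w\ge h$. The support of $G_\omega$ lies in $\{|x|\lesssim h^{-sr/\kappa}\}$, and its mass is at most $ch^{sr}$. Hence $f_\omega\in\mathcal T_\kappa$. Inequality (4.4) gives $n^{-1/(1+D/(sr)+D/\kappa)}$, which equals $n^{-p\beta_\kappa}$ for $p\ge p_*$.

*Theorem 1.4.* Now take
$$f_0(x)=g_0(x_I)\,w^{-e}\Theta_0(x_H/w),$$
where $g_0$ is a density on $\mathbb R^D$. Then $f_\omega\in\operatorname{Ind}(\mathcal P)$.

In Case 2, let $g_0$ be fixed, smooth, compactly supported and positive on $[0,2]^D$. Then $f_0\gtrsim G_\omega/a$, and (4.4) gives $n^{-p\alpha}$.

In Cases 4 and 5, let $g_0=R^{-D}\Theta_0(\cdot/R)$ with $R\ge1$. Then
$$\|f_0\|_\infty\lesssim R^{-D}h^{-e},\qquad\|f_0\|_{B^s_{r,q}}\lesssim(R^Dh^e)^{-(1-\rho)}h^{-s}.$$
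Since $r>1$, both norms are at most one for a sufficiently large $R=R(n)$. Hence $f_\omega\in\mathcal B$, and (4.4) gives $n^{-p\gamma}$. This completes the proofs of all four theorems. □
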